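# Tight approximability of the multi-level bottleneck assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-level bottleneck assignment problem (MBA) with $m$ levels of $n$ nodes and arbitrary edge sets. For every fixed $m\ge3$, we show that the best ratio achievable in polynomial time is exactly $\lceil m/2\rceil$, unless P = NP. This was known for $m=3$, while the best general lower bound was $\lfloor m/3\rfloor+1$. When $m$ is part of the input, we give a deterministic $\bigl(1+\sqrt{2(m-1)\ln 2n}\bigr)$-approximation algorithm. Unless NP = ZPP, the better of the two ratios is optimal up to a factor depending only on $\epsilon$, throughout the range $3\le m\le n^{1/2-\epsilon}$.

*Keywords:* Bottleneck problem; Multi-level assignment; Approximation; Inapproximability; LP rounding

## 1. Introduction

An instance of the multi-level bottleneck assignment problem (MBA) consists of disjoint *levels* $V_1,\dots,V_m$ with $n$ nodes each, edge sets $E_i\subseteq V_i\times V_{i+1}$ for $1\le i<m$, and a weight $w(v)\in\mathbb N$ for each node. A *duty* is a path $D=(v_1,\dots,v_m)$ with $v_i\in V_i$, and its cost is $c(D)=\sum_i w(v_i)$. A *solution* $S$ partitions the nodes into $n$ duties; equivalently, it picks a perfect matching in each $E_i$. We wish to minimize $c(S)=\max_{D\in S}c(D)$, and we write $OPT$ for the minimum. Feasibility can be tested by bipartite matching, so we only consider feasible instances.

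The problem comes from the work of Carraresi and Gallo [2] on rostering bus drivers. There, levels are days, nodes are shifts, and edges tell which shifts may follow each other. We ask how well the heaviest workload can be approximated as the planning horizon $m$ grows.

*Related work*

When all edge sets are complete, MBA is well understood. Constant ratios are due to Hsu [9] and to Coffman and Yannakakis [3]. Dokka, Kouvela and Spieksma [6] gave a PTAS for fixed $m$, and the scheme of Das and Wiese [4] for scheduling with bag constraints covers arbitrary $m$.

For arbitrary edge sets, the main result of [6] settles the case $m=3$: ratio 2 is achievable, and no smaller ratio is, unless P = NP. The work closest to ours is by Dokka and Goerigk [5], who raised the lower bound to $\lfloor m/3\rfloor+1$ for fixed $m$. Their reduction uses three levels for each additional unit of cost, and its size is exponential in $m$. We know of no stronger lower bound, and of no algorithm with a ratio sublinear in $m$ when $m$ is polynomial in $n$.

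*Our results*

- For each fixed $m\ge 3$, ratio $\lceil m/2\rceil$ is achievable (Section 2.1), and any smaller ratio implies P = NP (Section 2.2). The lower bound exceeds that of [5] for $m=5$ and for all $m\ge7$.
- For all $m\ge 2$ and $n$, there is a deterministic polynomial-time algorithm with ratio $1+\sqrt{2(m-1)\ln 2n}$ (Section 3). This is below $m/2$ as soon as $m\ge 8\ln(2n)+3$.
- Fix $\epsilon>0$, and let $m=m(n)$ be efficiently computable with $3\le m\le n^{1/2-\epsilon}$. Unless NP = ZPP, the best polynomial-time ratio is $\Theta(\min\{m,\sqrt{m\log n}\})$, with constants depending only on $\epsilon$ (Section 4).

The algorithms allow arbitrary weights, and the lower bounds use only the weights 0 and 1.

## 2. The approximability of MBA for fixed $m$

### 2.1. The paired bottleneck heuristic (PB)

The upper bound is a direct extension of the argument in [6]. For each odd $i<m$, heuristic PB takes a perfect matching in $E_i$ that minimizes the largest value of $w(u)+w(v)$ over its edges. For each even $i<m$, it takes any perfect matching in $E_i$.

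**Theorem 1.** *PB is a polynomial-time $\lceil m/2\rceil$-approximation algorithm for MBA.*

**Proof.** An optimal solution induces a perfect matching in $E_i$ whose edges satisfy $w(u)+w(v)\le OPT$. Hence the edges chosen by PB for odd $i$ satisfy this inequality too. A duty of PB consists of $\lfloor m/2\rfloor$ such pairs and, if $m$ is odd, one more node, whose weight is at most $OPT$. □

### 2.2. A matching inapproximability result

We reduce from 3-dimensional matching (3DM), which is NP-hard even with the occurrence bound below (see Theorem 7).

*Instance:* Disjoint sets $U_1,U_2,U_3$ of size $q$, and a set $T\subseteq U_1\times U_2\times U_3$ of $p$ triples. Each element occurs in at least one and at most three triples.

*Question:* Does $T$ contain $q$ disjoint triples?

An *incidence* is a pair $(a,\tau)$ with $a\in\tau\in T$. A *test* is a triple $(a,\tau,o)$, where $(a,\tau)$ is an incidence and $o\in\{+1,-1\}$. Let $Q$ be the set of the $6p$ tests.

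A *strategy* consists of a map $\varphi$, which selects for each element $a$ a triple $\varphi(a)\ni a$, and a set $A\subseteq T$. There are at most $2^{4p}$ strategies. The *signal* of a strategy is the function $f:Q\to\{-1,0,1\}$ given by
$$f(a,\tau,o)=o\cdot\bigl(\mathbf 1[\tau\in A]-\mathbf 1[\varphi(a)=\tau]\bigr).$$
We have $f\equiv0$ exactly when each element $a$ lies in one triple of $A$ only, namely $\varphi(a)$. So a YES-instance has a strategy with $f\equiv0$. In a NO-instance, every signal is nonzero somewhere, and therefore takes the value $+1$ for a suitable sign $o$.

We now build an MBA instance in which each pair of edge sets $E_{2t-1},E_{2t}$ encodes a strategy, and the signal moves the duties up or down. Two ingredients are borrowed: the filler nodes play the part of the dummy nodes of [6], and copying a choice along long alternating paths is an idea from [5]. The construction is used again in Section 4, so we give it the following parameters:

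- an integer $k\ge1$;
- a list $\mathcal L$ of sequences $s=(s_1,\dots,s_k)\in Q^k$ that includes all constant sequences (repeated entries are treated as distinct);
- an interval of integers $P=\{l,\dots,r\}$ and a permutation $\pi$ of $P$;
- positions $z_0,\dots,z_k\in P$.

The instance has $2k+1$ levels of $|\mathcal L|(|P|+1)$ nodes each.

*Nodes.* For $0\le t\le k$, level $V_{2t+1}$ has a *regular* node $\langle s,t,j\rangle$ for each $s\in\mathcal L$ and $j\in P$. It also has $|\mathcal L|$ *control* nodes. For $1\le t\le k$, level $V_{2t}$ has, for each $s\in\mathcal L$, a *segment* consisting of the nodes $[s,t,j]$ with $l-1\le j\le r$.

If $s_t=(a,\tau,o)$, this segment *belongs* to the incidence $(a,\tau)$. Its *head* is the upper end $[s,t,r]$ if $o=+1$, and the lower end $[s,t,l-1]$ if $o=-1$. The other end is its *tail*. Because of the constant sequences, every incidence has a segment in every even level.

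*Edges.* For each $1\le t\le k$, the edges at $V_{2t}$ are as follows.

- For $s\in\mathcal L$ and $j\in P$, both $\langle s,t-1,j\rangle$ and $\langle s,t,\pi(j)\rangle$ are adjacent to $[s,t,j-1]$ and $[s,t,j]$.
- For each incidence, order its segments in $V_{2t}$ linearly. For any two consecutive segments, one control node of $V_{2t-1}$ (a *link*) is adjacent to the tail of the earlier and the head of the later.
- Let $a$ be an element with $d$ incidences. One control node of $V_{2t-1}$ (the *selector* of $a$) is adjacent to the heads of the first segments of these incidences. Another $d-1$ control nodes of $V_{2t-1}$ (the *fillers* of $a$) are each adjacent to the tails of all their last segments.
- For each triple, order the segments of its three incidences in a single cycle. For any two consecutive segments, one control node of $V_{2t+1}$ (again called a link) is adjacent to the tail of the earlier and the head of the later.

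On each side of $V_{2t}$, this uses exactly as many control nodes as there are segments, namely $|\mathcal L|$. Thus each control node gets one role towards each neighbouring level.

*Weights.* The nodes $\langle s,t,z_t\rangle$, for $s\in\mathcal L$ and $0\le t\le k$, have weight 1. All other nodes have weight 0.

We say that a solution *follows* the signals $f_1,\dots,f_k$ if, for all $s\in\mathcal L$, $1\le t\le k$ and $j\in P$ with $j+f_t(s_t)\in P$,
$$\text{the duty containing }\langle s,t-1,j\rangle\text{ also contains }\bigl\langle s,t,\pi(j+f_t(s_t))\bigr\rangle. \tag{2.1}$$

**Lemma 2.** *Every solution follows the signals of some $k$ strategies. Conversely, for any $k$ strategies there is a solution that follows their signals.*

**Proof.** Fix a solution and an index $t$, and consider the matching between $V_{2t-1}$ and $V_{2t}$. The $|P|$ nodes $\langle s,t-1,\cdot\rangle$ are matched into the segment of $s$. This segment has $|P|+1$ nodes and no other regular neighbours in $V_{2t-1}$. So exactly one of its nodes is matched to a control node, and that node is an end.

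Put $\alpha=0$ if it is the lower end, and $\alpha=1$ if it is the upper end. The remaining edges are then forced: $\langle s,t-1,j\rangle$ is matched to $[s,t,j-\alpha]$ for all $j\in P$. Call the segment *left-on* if the end matched to a control node is its head.

A link is the only control neighbour in $V_{2t-1}$ of the two nodes adjacent to it, and it is matched to exactly one of them. Hence the earlier of two consecutive segments is left-on if and only if the link takes the head of the later one, that is, if and only if the later one is left-on. So all segments of an incidence are in the same state. The selector of $a$ is the only control neighbour in $V_{2t-1}$ of the heads adjacent to it. Therefore exactly one incidence $(a,\tau)$ of $a$ is left-on, and we put $\varphi(a)=\tau$.

The matching between $V_{2t}$ and $V_{2t+1}$ is treated in the same way. Each segment has a value $\beta\in\{0,1\}$ such that $[s,t,i-\beta]$ is matched to $\langle s,t,\pi(i)\rangle$ for all $i\in P$. Call the segment *right-on* if its head is matched to a control node of $V_{2t+1}$. The links force all segments of a triple into the same state. Let $A$ be the set of right-on triples, and let $f_t$ be the signal of $(\varphi,A)$.

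Let $s_t=(a,\tau,o)$. If $o=+1$, then $\alpha=\mathbf 1[\varphi(a)=\tau]$ and $\beta=\mathbf 1[\tau\in A]$. If $o=-1$, both values are complemented. In either case $\beta-\alpha=f_t(s_t)$, which gives (2.1).

Conversely, let a strategy $(\varphi,A)$ be given for step $t$. Declare the segments of the incidences $(a,\varphi(a))$ left-on, and the segments of the triples in $A$ right-on. Match a link to the head adjacent to it if its segments are on, on the side of that link, and to the tail otherwise. Match the selector of $a$ to the first head of $(a,\varphi(a))$, and the fillers of $a$ to the last tails of its other incidences. On each side, every segment now has exactly the prescribed end matched. The regular nodes complete both matchings as above. □

If all signals vanish, (2.1) maps the regular nodes of each odd level bijectively onto those of the next. A duty then either contains no regular node and has cost 0, or visits the nodes $\langle s,t,\pi^t(j)\rangle$, $0\le t\le k$, for some $s$ and $j$.

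**Lemma 3.** *Take $\mathcal L=Q^k$, $P=\{0,\dots,k\}$, $\pi$ the identity, and $z_t=t$. A YES-instance of 3DM gives $OPT=1$, and a NO-instance gives $OPT=k+1$.*

**Proof.** For a YES-instance, take a solution that follows vanishing signals. A duty that stays at position $j$ meets only one node of weight 1, namely $\langle s,j,j\rangle$. Hence $OPT=1$.

For a NO-instance, let a solution follow $f_1,\dots,f_k$. For each $t$, pick a test $s_t$ with $f_t(s_t)=+1$. The sequence $s=(s_1,\dots,s_k)$ is in $\mathcal L$. By (2.1), one duty contains $\langle s,0,0\rangle,\langle s,1,1\rangle,\dots,\langle s,k,k\rangle$, and so has cost $k+1$. No duty can cost more. □

For given $m\ge3$, apply Lemma 3 with $k=\lceil m/2\rceil-1$. If $m$ is even, append a level of weight 0, attached by a perfect matching. The instance has $n=(6p)^k(k+2)$, which is polynomial for fixed $m$. Also, no node has more than three neighbours in any one level. We have proved the following.

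**Theorem 4.** *Let $m\ge3$ be fixed and let $\epsilon>0$. Unless P = NP, MBA with $m$ levels has no polynomial-time $(\lceil m/2\rceil-\epsilon)$-approximation algorithm. This holds even if all weights are in $\{0,1\}$ and each $E_i$ has maximum degree 3.*

In these instances $n$ is exponential in $m$. The next section shows that this is necessary for a lower bound linear in $m$.

## 3. An $O(\sqrt{m\log n})$-approximation algorithm for MBA

Our algorithm, called FR (Flow, then Round), rounds a linear relaxation one level at a time. The relaxation is a single-commodity flow formulation in the style of Gavish and Graves [7]. The rounding uses the method of conditional expectations, as in Raghavan [14]. We assume $m\ge2$.

### 3.1. The description of FR

Each edge $(u,v)$ has two variables $x_{uv}$ and $y_{uv}$. We write
$$y^-(v)=\sum_u y_{uv},\qquad y^+(v)=y^-(v)+w(v),$$
so that $y^-(v)=0$ for $v\in V_1$. For an integer $B\ge0$, let LP($B$) be the system
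$$
\begin{aligned}
&\textstyle\sum_v x_{uv}=1,\quad \sum_v y_{uv}=y^+(u) &&\text{for each }u\notin V_m,\\
&\textstyle\sum_u x_{uv}=1 &&\text{for each }v\notin V_1,\\
&y^+(v)\le B &&\text{for each node }v,\\
&x_{uv}\ge0,\quad 0\le y_{uv}\le Bx_{uv} &&\text{for each edge }(u,v).
\end{aligned}
$$
A solution of MBA with cost at most $B$ satisfies LP($B$). Indeed, on each edge $(u,v)$ that it uses, let $x_{uv}=1$ and let $y_{uv}$ be the weight of the duty up to and including $u$. Set all other variables to 0.

**Algorithm FR**

1. By binary search, find the least integer $B$ for which LP($B$) is feasible, together with a feasible point $(x,y)$. If $B=0$, all weights are zero; return any solution.
2. Let $\lambda=\frac1B\sqrt{2\ln(2n)/(m-1)}$. For each node $v$, compute a rational $\rho(v)$ with $e^{\lambda w(v)}\le\rho(v)\le2^{1/m}e^{\lambda w(v)}$.
3. Put $h(v)=\rho(v)$ for $v\in V_m$. Going backwards through the levels, put $h(u)=\rho(u)\sum_v x_{uv}h(v)$.
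4. Put $R(u)=\rho(u)$ for $u\in V_1$. For $i=1,\dots,m-1$, find a minimum-cost perfect matching $M_i$ in $E_i$, where edge $(u,v)$ costs $R(u)h(v)$. Then put $R(v)=R(u)\rho(v)$ for each $(u,v)\in M_i$.
5. Return the solution formed by $M_1,\dots,M_{m-1}$.

### 3.2. The analysis of FR

Consider a random duty $D=(v_1,\dots,v_m)$, where $v_1$ is uniform in $V_1$ and the duty moves from $u$ to $v$ with probability $x_{uv}$. We bound its cost by splitting it into a forward and a backward martingale. This device is due to Lyons and Zheng [10], and was used for finite Markov chains by Naor, Peres, Schramm and Sheffield [11].

**Lemma 5.** *For every $\lambda>0$, we have $\mathbb E\,e^{\lambda c(D)}\le\exp\bigl(\lambda B+\lambda^2B^2(m-1)/2\bigr)$.*

**Proof.** Since $x$ is doubly stochastic on each $E_i$, each $v_i$ is uniform in $V_i$. It follows that, given $v_{i+1},\dots,v_m$, the node $v_i$ equals $u$ with probability $x_{uv_{i+1}}$.

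Let $g_i=y_{v_iv_{i+1}}/x_{v_iv_{i+1}}$, which lies in $[0,B]$. As $y$ vanishes wherever $x$ does,
$$\mathbb E[g_i\mid v_1,\dots,v_i]=y^+(v_i),\qquad \mathbb E[g_i\mid v_{i+1},\dots,v_m]=y^-(v_{i+1}). \tag{3.1}$$
Using $w(v)=y^+(v)-y^-(v)$ and $y^-(v_1)=0$, we obtain $c(D)=y^+(v_m)+F+G$, where
$$F=\sum_{i=1}^{m-1}\bigl(y^+(v_i)-g_i\bigr),\qquad G=\sum_{i=1}^{m-1}\bigl(g_i-y^-(v_{i+1})\bigr).$$

Hoeffding's lemma [8] states that a random variable $\xi$ with mean zero and values in an interval of length $B$ satisfies $\mathbb E\,e^{\theta\xi}\le e^{\theta^2B^2/8}$ for all real $\theta$. Given $v_1,\dots,v_i$, the first $i-1$ terms of $F$ are fixed, and by (3.1) the $i$-th term is such a variable. Applying the lemma $m-1$ times gives
$$\mathbb E\,e^{2\lambda F}\le \exp\bigl(\lambda^2B^2(m-1)/2\bigr).$$
Exposing the nodes in reverse order gives the same bound for $\mathbb E\,e^{2\lambda G}$. Finally, $y^+(v_m)\le B$, so the Cauchy–Schwarz inequality yields
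$$\mathbb E\,e^{\lambda c(D)}\le e^{\lambda B}\bigl(\mathbb E\,e^{2\lambda F}\cdot\mathbb E\,e^{2\lambda G}\bigr)^{1/2},$$
and the lemma follows. □

**Theorem 6.** *FR is a deterministic polynomial-time algorithm for MBA with approximation ratio $1+\sqrt{2(m-1)\ln 2n}$.*

**Proof.** The constraints imply $w(v)\le B$, so $\lambda w(v)\le\sqrt{2\ln 2n}$. Hence suitable numbers $\rho(v)$ of polynomial length can be computed in polynomial time. Over a common denominator for $x$ and $\rho$, the numbers $h(v)$ and $R(v)$ also have polynomial length. So FR runs in polynomial time.

Let $S$ be the solution returned, and define $\Phi_i=\sum_{u\in V_i}R(u)h(u)/\rho(u)$. For $i<m$, Steps 3 and 4 give
$$\Phi_i=\sum_{(u,v)\in E_i}x_{uv}R(u)h(v),\qquad \Phi_{i+1}=\sum_{(u,v)\in M_i}R(u)h(v).$$
On $E_i$, the vector $x$ is a convex combination of perfect matchings. Since $M_i$ has minimum cost, $\Phi_{i+1}\le\Phi_i$. Therefore
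$$e^{\lambda c(S)}\le\sum_{u\in V_m}R(u)=\Phi_m\le\Phi_1=n\,\mathbb E\prod_{i=1}^m\rho(v_i)\le 2n\,\mathbb E\,e^{\lambda c(D)}.$$
By Lemma 5 and the choice of $\lambda$,
$$c(S)\le B+\frac{\ln 2n}{\lambda}+\frac{\lambda B^2(m-1)}2=B\Bigl(1+\sqrt{2(m-1)\ln 2n}\Bigr).$$
As $B\le OPT$, the theorem follows. □

## 4. The inapproximability of MBA for growing $m$

We now show that both the square root and the logarithm in Theorem 6 are needed. We use the construction of Section 2.2 with a different permutation $\pi$. For a YES-instance, duties move away from the nodes of weight 1 at constant speed. For a NO-instance, the signals keep reversing their direction, so that a few duties collect many of these nodes.

The starting point is the following gap theorem of Petrank [13, Theorem 4.4]; see [12, Theorem 2.2] for the form used here.

**Theorem 7** ([13, 12]). *There is a constant $\gamma\in(0,1)$ such that, for 3DM with at most three occurrences per element, it is NP-hard to distinguish YES-instances from instances with at most $(1-\gamma)q$ disjoint triples.*

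We call instances of the second kind *far*. We take $\gamma$ rational and put $\delta=\gamma/6$.

### 4.1. Signals as random walks

**Lemma 8.** *Let $f$ be the signal of any strategy for a far instance, and let $e$ be its value at a uniformly random test. Then $e$ is symmetrically distributed, and $\delta\le\Pr[e\ne0]\le1-\delta$.*

**Proof.** Symmetry comes from the sign $o$. Call a triple *full* if $\varphi$ selects it for all three of its elements, and *split* if $\varphi$ selects it for one or two of them. Full triples are disjoint, so at least $3\gamma q$ elements lie outside them. Each of these elements selects a split triple. Hence there are at least $3\gamma q/2$ split triples.

Whether or not a split triple is in $A$, the signal is zero on one of its incidences and nonzero on another. There are $3p\le9q$ incidences in total, so each kind makes up a fraction of at least $\gamma/6$. □

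**Lemma 9.** *Let $e_1,\dots,e_k\in\{-1,0,1\}$ be independent symmetric random variables with $\delta\le\Pr[e_t\ne0]\le1-\delta$. Put*
$$X_t=\sum_{i=1}^t e_i,\qquad Y_t=\sum_{i=1}^t(-1)^{X_i}.$$
*Let $b$ be an integer with $1\le b\le k$, and let $W=\frac2\delta\sqrt{\lceil k/b\rceil}$. Then, with probability at least $(\delta/4)^b$,*
$$|X_t|\le2W\quad\text{and}\quad|Y_t|\le2W\qquad\text{for all }t\le k. \tag{4.1}$$

**Proof.** We first consider a single block of $\ell\le\lceil k/b\rceil$ variables. We claim that, for any signs $\zeta,\zeta'\in\{+1,-1\}$, the event
$$\max_{t\le\ell}|Y_t|\le W,\qquad \zeta Y_\ell\ge0,\qquad \max_{t\le\ell}|X_t|\le W,\qquad \zeta'X_\ell\ge0 \tag{4.2}$$
has probability at least $\delta/4$.

Let $\xi_t=(-1)^{e_t}$, $\sigma_t=\xi_1\cdots\xi_t$ and $\mu_t=\mathbb E\,\xi_t$. Then $Y_t=\sigma_1+\dots+\sigma_t$ and $|\mu_t|\le1-2\delta$. For $0\le t\le\ell$, define
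$$\kappa_t=\sum_{i=t+1}^{\ell}\mu_{t+1}\cdots\mu_i .$$
We have $1+|\kappa_t|\le1/(2\delta)$ and $\kappa_{t-1}=\mu_t(1+\kappa_t)$. The process $N_t=Y_t+\sigma_t\kappa_t-\kappa_0$ starts at 0 and has increments $\sigma_{t-1}(\xi_t-\mu_t)(1+\kappa_t)$. It is thus a martingale with $\mathbb E\,N_\ell^2\le\ell/(4\delta^2)$. By Kolmogorov's maximal inequality for martingales, $\max_t|N_t|\le\sqrt\ell/\delta$ with probability at least $3/4$. In that case $\max_t|Y_t|\le\sqrt\ell/\delta+1/\delta\le W$.

Changing the sign of $\xi_1$ changes the sign of every $Y_t$. So the first condition in (4.2) depends only on $\xi_2,\dots,\xi_\ell$, and given these, the second holds with probability at least $\delta$. The first two conditions therefore hold together with probability at least $3\delta/4$.

Now condition on $\xi_1,\dots,\xi_\ell$, which fixes all $Y_t$. The $e_t$ remain independent and symmetric. Kolmogorov's inequality gives $\max_t|X_t|\le2\sqrt\ell\le W$ with probability at least $3/4$. By symmetry, the last two conditions in (4.2) hold together with probability at least $3/8$. Since $9\delta/32\ge\delta/4$, the claim follows.

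To prove the lemma, cut $1,\dots,k$ into at most $b$ consecutive blocks of length at most $\lceil k/b\rceil$. Condition on the outcomes up to the time $t_0$ just before a block. Within the block, the processes $X_t-X_{t_0}$ and $(-1)^{X_{t_0}}(Y_t-Y_{t_0})$ are of the form treated in the claim. Choose $\zeta$ and $\zeta'$ so that the net changes of $Y$ and $X$ over the block are directed towards zero.

With probability at least $(\delta/4)^b$, the event (4.2) occurs in every block. By induction, $|X_t|$ and $|Y_t|$ are then at most $W$ at the end of each block. Hence they are at most $2W$ throughout. □

### 4.2. The reduction

Let $1\le b\le k$ be integers. In the construction of Section 2.2, we make the following choices.

- $P=\{-3k-1,\dots,3k\}$, and $z_t=0$ for all $t$.
- $\pi(j)\equiv j+2(-1)^j \pmod{6k+2}$. Since the modulus is even, this is a permutation of $P$ that preserves parity.
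- $\mathcal L$ consists of the $6p$ constant sequences and of $K=\lceil4pk(4/\delta)^b\rceil$ independent, uniformly random sequences from $Q^k$.

Sampling from a product and taking a union bound over all solutions is the idea behind the randomized graph products of Berman and Schnitger [1].

**Lemma 10.** *A YES-instance of 3DM always gives $OPT=1$. A far instance gives $OPT\ge\delta\sqrt{kb}/37$ with probability at least $2/3$.*

**Proof.** For a YES-instance, take a solution that follows vanishing signals. A duty that visits position 0 is at position $2i$ after $i$ further steps, for as long as it lasts. So it never returns to position 0, and $OPT=1$.

Now consider a far instance. Call $s\in Q^k$ *good* for the signals $f_1,\dots,f_k$ if the numbers $e_t=f_t(s_t)$ satisfy (4.1). For fixed signals, a random sequence is good with probability at least $(\delta/4)^b$, by Lemmas 8 and 9. There are at most $2^{4pk}$ choices of $k$ strategies. The probability that one of them has no good sequence in $\mathcal L$ is therefore at most
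$$2^{4pk}\exp\bigl(-K(\delta/4)^b\bigr)\le\bigl(2\exp(-1)\bigr)^{4pk}<1/3.$$
Suppose that this does not happen, and take any solution. By Lemma 2, it follows some signals $f_1,\dots,f_k$. Let $s\in\mathcal L$ be good for them, and put $e_t=f_t(s_t)$.

Consider the recursion on the integers
$$j_i=j_{i-1}+e_i+2(-1)^{j_{i-1}+e_i}.$$
Each step is a bijection of $\mathbb Z$. By induction, $j_i\equiv j_0+X_i\pmod 2$ and
$$j_i=j_0+X_i+2(-1)^{j_0}Y_i.$$
Fix $t\le k$, and let $j_0$ be the unique starting point for which $j_t=0$. By (4.1), $|j_0|\le6W$.

Each step changes the position by at most 3. So up to time $t$, all the numbers $j_i$ and $j_{i-1}+e_i$ lie in $[-3k,3k]$. Up to that time, the recursion therefore agrees with (2.1), and the duty that starts in $\langle s,0,j_0\rangle$ contains $\langle s,t,0\rangle$.

It follows that the $k+1$ nodes $\langle s,t,0\rangle$, each of weight 1, lie on at most $12W+1\le13W$ duties. Since $\lceil k/b\rceil\le2k/b$, one of these duties has cost at least
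$$\frac{k}{13W}\ge\frac{\delta\sqrt{kb}}{26\sqrt2}\ge\frac{\delta\sqrt{kb}}{37}.\qquad\square$$

**Theorem 11.** *For every $\epsilon\in(0,1/2)$ there is a constant $c_\epsilon>0$ with the following property. Let $m(n)$ be an integer function, computable in time polynomial in $n$, with $3\le m(n)\le n^{1/2-\epsilon}$ for all large $n$. Unless NP = ZPP, no polynomial-time algorithm achieves ratio*
$$c_\epsilon\min\bigl\{m,\sqrt{m\ln n}\bigr\}$$
*on the instances of MBA with $n$ large, $m=m(n)$ levels, and weights in $\{0,1\}$.*

**Proof.** By decreasing $\epsilon$, we may assume that it is rational. We may also assume that the given 3DM instance is large. Put
$$n=(25p)^{\lceil1/\epsilon\rceil},\qquad m=m(n),\qquad k=\lceil m/2\rceil-1,$$
so that $m/4\le k\le m/2$. Let $b_0$ be the largest integer with $(4/\delta)^{b_0}\le n^\epsilon$, and let $b=\min\{k,b_0\}$. As $n$ is large, $b_0\ge1$, and hence $b_0\ge\epsilon\ln n/(2\ln(4/\delta))$.

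We have $|\mathcal L|=6p+K\le11pkn^\epsilon$. So the number of nodes per level in the instance of Lemma 10 is
$$|\mathcal L|(6k+3)\le99pk^2n^\epsilon\le25pm^2n^\epsilon\le25pn^{1-\epsilon}\le n.$$
Add isolated paths of weight 0 until each level has exactly $n$ nodes. If $m$ is even, append a level of weight 0, attached by a perfect matching. The optimum is unchanged, and the construction takes time polynomial in $p$.

Let $\Lambda=\delta\sqrt{kb}/37$. By the bounds on $k$ and $b_0$,
$$\Lambda\ge\frac\delta{37}\min\Bigl\{\frac m4,\sqrt{\frac{\epsilon\,m\ln n}{8\ln(4/\delta)}}\Bigr\}>c_\epsilon\min\bigl\{m,\sqrt{m\ln n}\bigr\}$$
for a suitable $c_\epsilon>0$ that depends only on $\epsilon$.

Suppose that an algorithm with the stated ratio exists. Run it on the constructed instance, and accept if the solution costs less than $\Lambda$. By Lemma 10, YES-instances are always accepted, and far instances are rejected with probability at least $2/3$. Theorem 7 then gives NP ⊆ coRP, which implies NP = ZPP. □

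Notice that running both PB and FR, and keeping the better solution, gives ratio $O(\min\{m,\sqrt{m\log n}\})$. This matches Theorem 11 throughout its range. For example, when $m=\lfloor n^{1/3}\rfloor$, the best ratio is $\Theta(n^{1/6}\sqrt{\log n})$ unless NP = ZPP. We leave open the best ratio when $m$ is of order $\sqrt n$ or larger, and whether Theorem 11 holds under the weaker assumption P ≠ NP.

## References

[1] P. Berman, G. Schnitger, On the complexity of approximating the independent set problem, Information and Computation 96 (1992) 77–94.

[2] P. Carraresi, G. Gallo, A multi-level bottleneck assignment approach to the bus drivers rostering problem, European Journal of Operational Research 16 (1984) 163–173.

[3] E.G. Coffman, M. Yannakakis, Permuting elements within columns of a matrix in order to minimize maximum row sum, Mathematics of Operations Research 9 (1984) 384–390.

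[4] S. Das, A. Wiese, On minimizing the makespan when some jobs cannot be assigned on the same machine, in: Proceedings of ESA, 2017.

[5] T. Dokka, M. Goerigk, The multi-level bottleneck assignment problem: complexity and solution methods, arXiv:1910.12504, 2019.

[6] T. Dokka, A. Kouvela, F.C.R. Spieksma, Approximating the multi-level bottleneck assignment problem, Operations Research Letters 40 (2012) 282–286.

[7] B. Gavish, S.C. Graves, The travelling salesman problem and related problems, Working paper, MIT Operations Research Center, 1978.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[9] W.L. Hsu, Approximation algorithms for the assembly line crew scheduling problem, Mathematics of Operations Research 9 (1984) 376–383.

[10] T.J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988) 249–271.

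[11] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Mathematical Journal 134 (2006) 165–197.

[12] R. Ostrovsky, W. Rosenbaum, It's not easy being three: the approximability of three-dimensional stable matching problems, arXiv:1412.1130, 2014.

[13] E. Petrank, The hardness of approximation: gap location, Computational Complexity 4 (1994) 133–157.

[14] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, Journal of Computer and System Sciences 37 (1988) 130–143.
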